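\documentclass{elsarticle}

\usepackage{amssymb,amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{Average sampling with overlapping windows: a 1/4 theorem for the phase at the Nyquist frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the reconstruction of a signal band-limited to $[-\pi,\pi]$ from one nonnegative local average per integer, when the average functions overlap and differ from one another. Suppose that the $n$-th average function is supported in $[n-\delta,n+\delta]$, and that the responses to the Nyquist frequency are bounded away from zero and have phases in $[-\pi d,\pi d]$, where $d\le\delta$. We prove that these assumptions guarantee a Riesz basis if and only if $d<1/4$ and $\delta+d\le1$. In particular, symmetric unimodal average functions centred at the integers may have any radius $\delta<1$, which is optimal. For wide sense stationary processes with spectral density in $L^r[-\pi,\pi]$ and $4d<1-1/r$, the expansion holds in mean square and almost surely, and we bound its truncation error. For $d=0$ it is equiconvergent with the Shannon series for every spectral measure on $[-\pi,\pi]$.
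\end{abstract}

\begin{keyword}
average sampling \sep Kadec's theorem \sep Riesz basis \sep wide sense stationary stochastic process
\MSC[2020] 42C15 \sep 94A20 \sep 60G10
\end{keyword}

\end{frontmatter}

\section{Introduction}

By the Whittaker-Shannon-Kotel'nikov (WSK) theorem, every $f$ in the Paley-Wiener space $PW_\pi$ is the sum of the series $\sum_n f(n)\sinc(t-n)$, where $\sinc t=\sin(\pi t)/(\pi t)$. Kadec \cite{Kadec} showed that stable reconstruction persists when the integers are replaced by points $t_n$ with $|t_n-n|\le d<1/4$. The constant $1/4$ is optimal. The $L^p$ version is due to Lyubarskii and Seip \cite{LS}, and recent extensions for point samples can be found in \cite{KM,ABM}.

For wide sense stationary processes, mean square convergence of the WSK series goes back to Balakrishnan \cite{Bal} and Lloyd \cite{Lloyd}, and almost sure convergence was characterized by Gaposhkin \cite{Gap}. Irregular point samples of processes were treated by Houdr\'e \cite{Houdre} and by Boche and M\"onich \cite{BM}.

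In average sampling, which originates with Gr\"ochenig \cite{Gro}, the data are the numbers $\langle f,v_n\rangle=\int f\,dv_n$, where $v_n\ge0$ has total mass one. A survey is given in \cite{HS}. At the Nyquist rate one assumes $\supp v_n\subset[n-\delta,n+\delta]$ and looks for an average sampling expansion (ASE)
\begin{equation}\label{ase}
f(t)=\sum_{n\in\mathbb Z}\langle f,v_n\rangle s_n(t).
\end{equation}
Sun and Zhou \cite{SZ1} proved that $\delta<1/4$ is sufficient, and that this is optimal for general $v_n$. For $v_n$ symmetric and unimodal about $n$ they obtained the sufficient condition $2\delta<1.883\ldots$ in \cite{SZ2}.

Fa\"y and Kang \cite{FK} studied \eqref{ase} for stochastic processes under two quite different hypotheses. When the $v_n$ are unrelated to one another, they require short windows, $\delta<1/(\sqrt2\pi)$. When $v_n=u(\cdot-n)$, they use the criterion that $\hat u$ does not vanish on $[-\pi,\pi]$, in which the length of the window plays no part. This raises a question. \emph{Is there a criterion on the frequency side when every sample has its own average function?}

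We show that there is one, and that it involves a single frequency. Define the \emph{Nyquist response} of $v_n$ by
\begin{equation}\label{zn}
z_n:=\int e^{i\pi(t-n)}\,dv_n(t).
\end{equation}
Let $0\le d\le\delta$. Our main result (Theorems \ref{main} and \ref{sharp}) is that the conditions
\[
\supp v_n\subset[n-\delta,n+\delta],\qquad \inf_n|z_n|>0,\qquad|\arg z_n|\le\pi d
\]
guarantee a Riesz basis expansion \eqref{ase} in $PW_\pi$ if and only if
\[
d<\tfrac14\qquad\text{and}\qquad\delta+d\le1 .
\]
Thus Kadec's constant constrains only the phases. Windows of length $3/2$ are allowed for every $d<1/4$, with no assumption of symmetry or shape. The case $\delta=d$ contains Kadec's theorem and the result of \cite{SZ1} quoted above. The case $d=0$ replaces the constant $1.883\ldots$ of \cite{SZ2} by the optimal constant $2$.

We also prove an $L^p$ version. When $\delta+d<1$ and the phase condition holds with $d<1/4$, we determine exactly how often the responses may be small. These results are then applied to stationary processes.

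The proofs use a maximum principle in place of the usual estimate of the distance to the WSK basis. It rests on comparing a function with pure tones and counting zeros, a classical device for inequalities of Bernstein type \cite{DS,Hor}. The final step is a sector argument of Helson-Szeg\H o type, as in the treatment of Kadec's theorem in \cite{HNP}. The idea of testing invertibility on an alternating input has a precedent in de Boor's theorem on totally positive band matrices \cite{dB}, although no total positivity is assumed here.

Section \ref{notation} fixes the notation. Section \ref{maxsec} contains the maximum principle. The sampling theorem and its sharpness are proved in Section \ref{nyquist}. Section \ref{error} deals with convergence and truncation errors for stochastic processes.

\section{Notations and definitions}\label{notation}

We write $\hat f(\lambda)=\int f(t)e^{-it\lambda}dt$ and denote the unit mass at $x$ by $\Delta_x$. An entire function is called real if it is real on $\mathbb R$.

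For $1<p<\infty$ let $p^*=\max\{p,p/(p-1)\}$, and let $PW^p_\pi$ be the space of entire functions of exponential type at most $\pi$ that belong to $L^p(\mathbb R)$. Thus $PW_\pi=PW_\pi^2$. We use the following standard facts \cite{Levin}.
\begin{itemize}
\item The map $f\mapsto\{f(n)\}$ is an isomorphism of $PW_\pi^p$ onto $\ell^p(\mathbb Z)$.
\item If $f\in PW^p_\pi$, then $f'\in PW_\pi^p$, $f(z)=O(e^{\pi|\im z|})$, and $e^{i\pi z}f(z)$ lies in the Hardy space $H^p$ of the upper half-plane.
\item There is a Schwartz function $\psi$ such that $f=f*\psi$ for all $f\in PW^p_\pi$.
\end{itemize}
We also need the inequality of Pichorides \cite{Pich} for boundary values on $\mathbb R$:
\begin{equation}\label{pich}
\|\im\Psi\|_p\le\cot\Big(\frac{\pi}{2p^*}\Big)\|\re\Psi\|_p,\qquad\Psi\in H^p.
\end{equation}
For $p=2$ it is a consequence of Plancherel's theorem.

An \emph{average function} is here any compactly supported probability measure, so that both densities and point samples are included. Throughout, $0\le d<1/2$ and $d\le\delta$. We write $\{v_n\}\in\mathcal V(\delta,d)$ if
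\[
\supp v_n\subset[n-\delta,n+\delta]\quad\text{and}\quad z_n\in\{re^{i\pi\theta}:r\ge0,\ |\theta|\le d\},\qquad n\in\mathbb Z,
\]
with $z_n$ as in \eqref{zn}. In this case $|z_n|\cos\pi d\le\re z_n\le|z_n|\le1$. For such a sequence, and for $0<\kappa\le1$ and $L\in\mathbb N$, we consider two hypotheses:
\begin{itemize}
\item[(H1)] $\delta+d\le1$, and $\re z_n\ge\kappa$ for every $n$;
\item[(H2)] $\delta+d<1$, and for every $n$ there is $j$ with $|j-n|\le L$ and $\re z_j\ge\kappa$.
\end{itemize}

Since $f=f*\psi$, the sampling operator $Tf:=\{\langle f,v_n\rangle\}_{n\in\mathbb Z}$ is bounded from $PW^p_\pi$ to $\ell^p$. Put $\mathcal Pv_n=\int\sinc(\cdot-t)\,dv_n(t)$. For $p=2$, the sequence $\{\mathcal Pv_n\}$ is a frame of $PW_\pi$ if and only if $T$ is bounded below. It is a Riesz basis if and only if $T$ is an isomorphism. In the latter case $s_n$ denotes the image of the $n$-th unit vector under $T^{-1}$, and \eqref{ase} holds for $f\in PW_\pi$ in $L^2(\mathbb R)$ and uniformly on $\mathbb R$.

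For $w\in\mathbb C$ and a real entire function $h$ we set
\begin{gather*}
e_w(z)=\re w\,\cos\pi z+\im w\,\sin\pi z,\qquad
W_h(z)=e^{i\pi z}\Big(h(z)+\frac i\pi h'(z)\Big),\\
\Phi(w)=\re w-\tan(\pi d)\,|\im w|,\qquad I_k=[k-d,k+d].
\end{gather*}
We have $W_{e_w}\equiv w$. Hence, for real $x$, $W_h(x)=w$ if and only if $h-e_w$ has a multiple zero at $x$. Moreover, for $\{v_n\}\in\mathcal V(\delta,d)$ and $k\in\mathbb Z$,
\begin{equation}\label{tone}
\min_{t\in I_k}\frac{e_w(t)}{\cos\pi t}=\Phi(w),\qquad
(-1)^k\langle e_w,v_k\rangle=\re(\bar wz_k)\ge\Phi(w)\re z_k .
\end{equation}

\section{A maximum principle for local averages}\label{maxsec}

For $N\in\mathbb N$ let $Q_N$ be the square with vertices $\pm N\pm iN$. We call $h$ \emph{admissible} if it is a real entire function of exponential type, grows at most polynomially on $\mathbb R$, and satisfies
\[
\max_{z\in\partial Q_N}\re\frac{h(z)}{\cos\pi z}\longrightarrow-\infty\qquad(N\to\infty).
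\]
Then $(-1)^kh(k)\to-\infty$ as $|k|\to\infty$. By the argument principle, for large $N$ the function $h$ has as many zeros in $Q_N$ as $\cos\pi z$, namely $2N$. Since $|\cos\pi z|\ge\frac14e^{\pi|\im z|}$ on $\partial Q_N$, admissibility is preserved when we add some $e_w$ or a real function in $PW_\pi^p$.

\begin{lemma}\label{max}
Let $h$ be admissible. There are $n\in\mathbb Z$ and $\xi\in I_n$ such that $w:=W_h(\xi)$ has the following properties.
\begin{itemize}
\item[(i)] $\Phi(W_h(x))\le\Phi(w)$ for all $x\in\mathbb R$.
\item[(ii)] The function $g:=(-1)^n(h-e_w)$ has the form
\begin{equation}\label{prod}
g(t)=D(t-\xi)^2\prod_{k\ge1}\Big(1-\frac{t-\xi}{a_k}\Big)\Big(1+\frac{t-\xi}{b_k}\Big),
\end{equation}
where $D>0$, $\xi+a_k\in[n+k-d,n+k+1+d]$ and $\xi-b_k\in[n-k-1-d,n-k+d]$.
\end{itemize}
In particular, $g\ge0$ on $[n-1+d,n+1-d]$.
\end{lemma}

\begin{proof}
We first count zeros. Suppose that $G$ is admissible and that $(-1)^kG(\xi_k)\le0$ at points $\xi_k\in I_k$, $k\in\mathbb Z$. We may take $\xi_k=k$ for large $|k|$.

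If all these inequalities are strict, then $G$ vanishes in each of the $2N$ intervals $(\xi_k,\xi_{k+1})$, $-N\le k<N$. For large $N$ this accounts for all its zeros in $Q_N$, so all zeros of $G$ are real and simple. In general we apply this to $G-\eta\cos\pi z$ and let $\eta\downarrow0$. By Hurwitz's theorem, the zeros of $G$ can be listed, with multiplicity, as
\begin{equation}\label{zeros}
\lambda_k\in[\xi_k,\xi_{k+1}],\qquad k\in\mathbb Z.
\end{equation}

Now let $H(t)=h(t)/\cos\pi t$ and $\mu_k=\min_{I_k}H$. Since $\mu_k\to-\infty$ as $|k|\to\infty$, there is $n$ with $\mu_n=\max_k\mu_k$. Choose $\xi\in I_n$ with $H(\xi)=\mu_n$, and let $w=W_h(\xi)$.

The functions $H(t)$ and $e_w(t)/\cos\pi t=\re w+\im w\tan\pi t$ agree to first order at $\xi$. Thus $H'(\xi)$ has the sign of $\im w$. As $\xi$ is a minimum point, $\xi=n-d$ if $\im w>0$, and $\xi=n+d$ if $\im w<0$. In all cases $\Phi(w)=H(\xi)=\mu_n$.

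Suppose $\Phi(w')>\mu_n$. By \eqref{tone}, $G=h-e_{w'}$ satisfies the strict inequalities at minimum points of $H$ on the intervals $I_k$. Its zeros are therefore simple, so $W_h(x)\ne w'$ for all real $x$. This proves (i).

In the same way $G=h-e_w$ satisfies the weak inequalities, with $\xi_n=\xi$. It has a multiple zero at $\xi$, and only two of the intervals in \eqref{zeros} contain $\xi$. Hence $\lambda_{n-1}=\lambda_n=\xi$, and this zero is exactly double. Put $a_k=\lambda_{n+k}-\xi$ and $b_k=\xi-\lambda_{n-1-k}$.

By the factorization theorem for the Cartwright class \cite[Lecture 17]{Levin}, $g(\xi+s)$ equals $Ds^2e^{ias}$, with $a$ real, times the principal value product over its other zeros. Since $g$ and its zeros are real, $a=0$ and $D$ is real. Since $a_k,b_k=k+O(1)$, the product can be paired as in \eqref{prod}.

Finally, for large $N$ the sign of $G(N)$ is $(-1)^{N+1}$, and $G$ has $N-n-1$ zeros in $(\xi,N)$. So $G$ has the sign $(-1)^n$ just to the right of $\xi$, which means $D>0$.
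\end{proof}

To apply Lemma \ref{max} to a band-limited function, we subtract from it a tone whose amplitude grows slowly.

\begin{lemma}\label{barrier}
Let $0<\alpha<1-2d$. There is $C_0=C_0(\alpha,d)\ge1$ with the following property. For each $0<\varepsilon\le1$ there is a function $B$ such that $-B$ is admissible, $|W_B|\le C_0$ on $[-1,1]$, and
\begin{equation}\label{barr}
(-1)^n\langle B,v_n\rangle\ge(1+\varepsilon|n|)^\alpha\re z_n-C_0\varepsilon,\qquad n\in\mathbb Z,
\end{equation}
for every $\{v_n\}\in\mathcal V(1,d)$.
\end{lemma}

\begin{proof}
Let $U(x)=\int_0^1(1-e^{iux})u^{-1-\alpha}du$. Then $|U'|\le1/(1-\alpha)$ on $\mathbb R$. Extending the integral to $(0,\infty)$ gives
\[
U(x)=\frac{\Gamma(1-\alpha)}{\alpha}\,e^{-i\pi\alpha\sgn(x)/2}|x|^\alpha+O(1),\qquad x\in\mathbb R .
\]
As $\alpha/2+d<1/2$, we have $\Phi(e^{\pm i\pi\alpha/2})>0$. Hence there are $c_1,c_2>0$ for which $V=c_1+c_2U$ satisfies $\Phi(V(x))\ge(1+|x|)^\alpha$ on $\mathbb R$. Define
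\[
B(z)=c_1\cos\pi z+c_2\int_0^1\big(\cos\pi z-\cos((\pi-\varepsilon u)z)\big)u^{-1-\alpha}du .
\]
This is a real entire function of exponential type, and
\[
B(t)=\re\big(\overline{V(\varepsilon t)}\,e^{i\pi t}\big),\qquad t\in\mathbb R.
\]
This formula gives polynomial growth on $\mathbb R$ and the bound for $W_B$. It also gives $(-1)^n\langle B,v_n\rangle=\re(\overline{V(\varepsilon n)}z_n)+O(\varepsilon)$, so \eqref{barr} follows from \eqref{tone}.

It remains to check the behaviour on $\partial Q_N$. Put
\[
q(z,u)=1-\frac{\cos((\pi-\varepsilon u)z)}{\cos\pi z}.
\]
On the vertical sides $z=\pm N+iy$,
\[
\re q=1-\cos(\varepsilon uN)\frac{\cosh((\pi-\varepsilon u)y)}{\cosh\pi y}\ge\frac{1-\cos(\varepsilon uN)}2 .
\]
On the upper side $q=1-e^{i\varepsilon uz}-(\tan\pi z-i)\sin(\varepsilon uz)$, so
\[
\re q\ge1-e^{-\varepsilon uN}-CuNe^{-(2\pi-1)N}.
\]
The lower side is symmetric. Therefore $\int_0^1\re q(z,u)\,u^{-1-\alpha}du\to+\infty$ uniformly on $\partial Q_N$, and $-B$ is admissible.
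\end{proof}

The next estimate is the main step. Where the local averages of $f$ are small, it confines $W_f$ to the neighbourhood of a double sector around the imaginary axis.

\begin{proposition}\label{pointwise}
Let $\{v_n\}\in\mathcal V(\delta,d)$ satisfy (H1) or (H2), and let $0<\alpha<1-2d$. For every real $f\in PW^p_\pi$ and $x\in\mathbb R$,
\begin{equation}\label{sector}
|\re W_f(x)|\le\tan(\pi d)|\im W_f(x)|+CK\sup_{n}\frac{|\langle f,v_n\rangle|}{(1+|x-n|/K)^{\alpha}},
\end{equation}
where $C=C(\alpha,d)$. Under (H1), $K=1/\kappa$. Under (H2), $K\ge1$ depends only on $\delta,d,\kappa,L$.
\end{proposition}

\begin{proof}
We first specify $K$ under (H2). In \eqref{prod} we have $a_k,b_k\in[k-2d,k+1+2d]$, so the $k$-th paired factor is $1+O(k^{-2})$ uniformly for $|t-n|\le L+1$. Also, the zeros $\xi+a_k$ and $\xi-b_k$ lie at distance at least $1-d-\delta>0$ from $[n-\delta,n+\delta]$. Hence there are $c_3,C_3>0$, depending only on $\delta,d,L$, such that every $g$ as in Lemma \ref{max} satisfies
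\begin{equation}\label{harnack}
g(t)\ge c_3D(t-\xi)^2\ \ (|t-n|\le\delta),\qquad|g(t)|\le C_3D\ \ (|t-n|\le L+1).
\end{equation}
We take
\[
K=\max\Big\{\frac2{\cos\pi d},\ \frac{1+\pi^2(1+L)C_3/c_3}\kappa\Big\}.
\]

Integer translations preserve the hypotheses and change $W_f$ only by a translation and a sign. So we may assume $|x|\le1/2$. Put
\[
\varepsilon=\frac1{2C_0K},\qquad\sigma_j=(1+\varepsilon|j|)^\alpha,\qquad Y=\sup_j\frac{|\langle f,v_j\rangle|}{\sigma_j}.
\]
Let $A>2KY$ and $\eta=Y+AC_0\varepsilon$, so that $K\eta<A$. Apply Lemma \ref{max} to the admissible function $h=f-AB$, with $B$ from Lemma \ref{barrier}. We claim that $\Phi(w)\le0$.

Suppose not. Since $f=e_w+AB+(-1)^ng$, it follows from \eqref{tone} and \eqref{barr} that
\begin{equation}\label{key}
A\sigma_j\re z_j+(-1)^{j-n}\langle g,v_j\rangle\le\eta\sigma_j,\qquad j\in\mathbb Z.
\end{equation}
Because $\delta+d\le1$, we have $g\ge0$ on $\supp v_n$. Taking $j=n$ gives $A\re z_n\le\eta$. Under (H1) this contradicts $K\eta<A$. It also does so under (H2) if $|z_n|\ge1/2$.

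There remains the case of (H2) with $|z_n|<1/2$. Here
\[
\int(t-\xi)^2dv_n(t)\ge\frac2{\pi^2}\int\big(1-\cos\pi(t-\xi)\big)dv_n(t)\ge\frac2{\pi^2}(1-|z_n|)\ge\frac1{\pi^2}.
\]
Thus \eqref{harnack} and \eqref{key} with $j=n$ give $D\le\pi^2\eta\sigma_n/c_3$. Choose $j$ with $|j-n|\le L$ and $\re z_j\ge\kappa$. Since $\sigma_n\le(1+L)\sigma_j$, \eqref{harnack} and \eqref{key} yield
\[
A\kappa\le\eta+C_3D/\sigma_j\le\kappa K\eta,
\]
which is again a contradiction. The claim is proved.

By Lemma \ref{max}(i), $\Phi(W_h(x))\le0$. The function $\Phi$ has Lipschitz constant $1/\cos\pi d$, so $\Phi(W_f(x))\le AC_0/\cos\pi d$. Let $A\downarrow2KY$, and apply the result also to $-f$. Since $1+|x-j|/K\le2C_0(1+\varepsilon|j|)$, we obtain \eqref{sector}.
\end{proof}

\section{Overlapping local averages at the Nyquist rate}\label{nyquist}

We turn \eqref{sector} into a norm inequality. The weight in it will be needed in Section \ref{error}.

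\begin{lemma}\label{weighted}
Let $\{v_n\}\in\mathcal V(\delta,d)$ satisfy (H1) or (H2). Let $1<p<\infty$, $\gamma\ge0$ and $2d+\gamma<1/p^*$. For $t\in\mathbb R$ put $\omega(z)=(1-i(z-t))^{-\gamma}$. Then
\[
\|f\omega\|_p\le C(p,d,\gamma)K^{1+\gamma+1/p}\Big(\sum_n|\langle f,v_n\rangle\,\omega(n)|^p\Big)^{1/p},\qquad f\in PW_\pi^p .
\]
\end{lemma}

\begin{proof}
Since the $v_n$ are real, we may assume that $f$ is real. As $1-1/p^*\ge1/p$, we can choose $\alpha$ with $\gamma+1/p<\alpha<1-2d$.

Let $J(x)$ be the last term of \eqref{sector}. Then $W_f(x)$ is within distance $J(x)$ of the double sector of half-angle $\pi d$ around the imaginary axis. The function $\omega$ is bounded and analytic in the upper half-plane, and $|\arg\omega|\le\pi\gamma/2$. Hence $\Psi=W_f\,\omega$ belongs to $H^p$, and on $\mathbb R$
\[
|\re\Psi|\le\tau|\im\Psi|+2J|\omega|,\qquad\tau=\tan\pi\Big(d+\frac\gamma2\Big)<\tan\frac\pi{2p^*}.
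\]
By \eqref{pich}, $\|\Psi\|_p\le C\|J\omega\|_p$. Note also that $|f\omega|\le|\Psi|$ on $\mathbb R$.

Finally, $|\omega(x)|\le C|\omega(n)|(1+|x-n|)^\gamma$. Replacing the supremum in $J^p$ by a sum, we get
\[
\|J\omega\|_p^p\le CK^p\sum_n|\langle f,v_n\rangle\,\omega(n)|^p\int_{\mathbb R}\frac{(1+|u|)^{\gamma p}}{(1+|u|/K)^{\alpha p}}\,du .
\]
The integral is at most $CK^{\gamma p+1}$, because $(\alpha-\gamma)p>1$.
\end{proof}

\begin{theorem}\label{main}
Let $1<p<\infty$, $d<1/(2p^*)$ and $\{v_n\}\in\mathcal V(\delta,d)$.
\begin{itemize}
\item[(a)] If $\delta+d\le1$ and $\kappa:=\inf_n\re z_n>0$, then $T$ is an isomorphism of $PW_\pi^p$ onto $\ell^p$, and
\[
\|f\|_p\le C(p,d)\,\kappa^{-1-1/p}\|Tf\|_{\ell^p}.
\]
\item[(b)] If $\delta+d<1$, the following are equivalent: $T$ is an isomorphism; $T$ is bounded below; (H2) holds for some $\kappa$ and $L$.
\end{itemize}
In particular, if $d<1/4$, $\delta+d\le1$ and $\inf_n|z_n|>0$, then $\{\mathcal Pv_n\}$ is a Riesz basis of $PW_\pi$ and \eqref{ase} holds.
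\end{theorem}

\begin{proof}
Assume (H1) or (H2). Lemma \ref{weighted} with $\gamma=0$ shows that $T$ is bounded below, with the constant stated in (a) under (H1).

For $0\le\nu\le1$ the average functions $(1-\nu)\Delta_n+\nu v_n$ have responses $1-\nu+\nu z_n$. They belong to $\mathcal V(\delta,d)$ and satisfy the same hypothesis with the same constants. Their sampling operators thus form a norm continuous path that is uniformly bounded below. The operator at $\nu=0$ is onto, so $T$ is onto by the method of continuity.

Conversely, suppose that no $\kappa$ and $L$ as in (H2) exist. For each $0<\varepsilon<1$ there is then $m$ such that $|z_n|\le\varepsilon$ whenever $|n-m|\le\varepsilon^{-2}$. Fix a nonzero Schwartz function $\varphi$ with $\supp\hat\varphi\subset[-1,0]$, and let $f(t)=e^{i\pi t}\varphi(\varepsilon(t-m))$. Then $f\in PW_\pi^p$ and
\[
|\langle f,v_n\rangle|\le\frac{C(|z_n|+\varepsilon)}{(1+\varepsilon|n-m|)^{2}}\le\frac{C\varepsilon}{1+\varepsilon|n-m|}.
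\]
Hence $\|Tf\|_{\ell^p}\le C\varepsilon\|f\|_p$, and $T$ is not bounded below.
\end{proof}

For $p=2$, part (a) gives a lower frame bound of order $\kappa^3$. The exponent cannot be lowered in general. Take $d=0$, $\delta=1$, and
\[
v_n=\tfrac{1+\kappa}2\Delta_n+\tfrac{1-\kappa}2\Delta_{n-1}\ \ (n\ge1),\qquad
v_n=\tfrac{1+\kappa}2\Delta_n+\tfrac{1-\kappa}2\Delta_{n+1}\ \ (n\le0).
\]
Then $z_n=\kappa$. The function $f\in PW_\pi$ with $f(n)=(-1)^n\big(\frac{1-\kappa}{1+\kappa}\big)^{|n-1/2|-1/2}$ satisfies $\|Tf\|^2=2\kappa^2$ and $\|f\|_2^2=(1+\kappa)^2/(2\kappa)$.

\begin{corollary}\label{unimodal}
Let $v_n=u_n(\cdot-t_n)$, where $|t_n-n|\le d<1/4$ and each $u_n$ is an even probability density, nonincreasing on $[0,\infty)$ and supported in $[-b,b]$. If $b<1$ and $b+2d\le1$, then $\{\mathcal Pv_n\}$ is a Riesz basis of $PW_\pi$. For $t_n=n$ the condition reduces to $b<1$, and the conclusion can fail for $b=1$.
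\end{corollary}

\begin{proof}
Each $u_n$ is a mixture of uniform densities on intervals $[-s,s]$ with $s\le b$. Hence $z_n=e^{i\pi(t_n-n)}\hat u_n(\pi)$ with $\hat u_n(\pi)\ge\sinc b>0$. Theorem \ref{main} applies with $\delta=b+d$. For the uniform densities on $[n-1,n+1]$ all $z_n$ vanish, and the last part of the preceding proof shows that $T$ is not bounded below.
\end{proof}

Neither of the two inequalities $d<1/4$ and $\delta+d\le1$ can be relaxed.

\begin{theorem}\label{sharp}
Let $0\le d<1/2$ and $d\le\delta$. If $d\ge1/4$ or $\delta+d>1$, there is $\{v_n\}\in\mathcal V(\delta,d)$ with $v_n\in L^2(\mathbb R)$ and $\inf_n|z_n|>0$ such that $\{\mathcal Pv_n\}$ is not a frame of $PW_\pi$. If $d>0$ and $\delta+d>1$, it can be chosen so that $Tf=0$ for some nonzero $f\in PW_\pi$.
\end{theorem}

\begin{proof}
Below, $\chi$ denotes the uniform density on a sufficiently short interval centred at $0$.

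\emph{Case $d\ge1/4$.} Let $t_n=n+1/4$ for $n\ge1$ and $t_n=n-1/4$ for $n\le0$. This is a translate of the classical sequence $\{\pm(n-1/4):n\ge1\}$, whose exponentials are complete and minimal in $L^2[-\pi,\pi]$ but are not a Riesz basis \cite[Chapter 3]{Young}. So the operator $T_0f=\{f(t_n)\}$ does not have closed range.

Let $v_n$ be the uniform density on a subinterval of $[n-1/4,n+1/4]$ of length $2^{-|n|-1}$ with endpoint $t_n$. Then $|\arg z_n|\le\pi/4$, $\re z_n\ge1/\sqrt2$, and $T-T_0$ is compact. A compact perturbation of an operator that is bounded below has closed range. Hence $T$ is not bounded below.

\emph{Case $d=0$, $\delta>1$.} Choose $1<b<\min\{\delta,2\}$, and put $u=\frac14(\Delta_{-b}+2\Delta_0+\Delta_b)*\chi$ and $v_n=u(\cdot-n)$. Then $\hat u(\lambda)=\cos^2(b\lambda/2)\hat\chi(\lambda)$, so $z_n=\hat u(\pi)>0$ and $\hat u(\pi/b)=0$. Since $\|Tf\|^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat f\hat u|^2d\lambda$, the operator $T$ is not bounded below.

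\emph{Case $d>0$, $\delta+d>1$.} Choose $\theta$ with $\max\{0,1-\delta\}<\theta<d$, and define $f\in PW_\pi$ by
\[
f(\theta+s)=\frac{\sin\pi s}\pi\sum_{k=0}^N\frac1{s-k}.
\]
We have $f(\theta)=1$. Since the harmonic series diverges, we can fix $N$ so that $f((\theta+d)/2)<0$. Thus $f$ changes sign in $I_0$. It also changes sign in $I_n$ for $n<0$ and for $n>N$, since it has a simple zero at $n+\theta$. For all these $n$, take a bounded probability density $v_n$ on $I_n$ with $\langle f,v_n\rangle=0$. Then $|\arg z_n|\le\pi d$ and $\re z_n\ge\cos\pi d$.

Now let $1\le n\le N$. The identity
\[
f(\theta+s)+f(\theta+s-1)=\frac{\sin\pi s}\pi\Big(\frac1s+\frac1{N+1-s}\Big)
\]
shows that $f(t)+f(t-1)$ has opposite signs at two points $t_\pm$ close to $n+\theta$. By the choice of $\theta$, both $t_\pm$ and $t_\pm-1$ lie in $(n-\delta,n+\delta)$. For small $\eta>0$ the densities
\[
\Big(\frac{1-\eta}2\big(\Delta_{t_\pm}+\Delta_{t_\pm-1}\big)+\eta\Delta_n\Big)*\chi
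\]
are supported in $[n-\delta,n+\delta]$ and give averages of $f$ of opposite signs. Both have the response $\eta\hat\chi(\pi)>0$. Let $v_n$ be their convex combination with $\langle f,v_n\rangle=0$. There are finitely many such $n$, so $\inf_n|z_n|>0$, and $Tf=0$.
\end{proof}

\section{Error estimation for stochastic processes}\label{error}

Let $X(t)=\int_{[-\pi,\pi]}e^{it\lambda}dy(\lambda)$ be a wide sense stationary process band-limited to $[-\pi,\pi]$, with spectral measure $F$ and autocovariance function $R_X$. We take the version whose sample functions are entire \cite{Bel}. In this section $\{v_n\}\in\mathcal V(\delta,d)$ satisfies (H1) or (H2) with $d<1/4$. We put
\[
X_N(t)=\sum_{|n|\le N}\langle X,v_n\rangle s_n(t),\qquad\phi_n(\lambda)=\int e^{it\lambda}dv_n(t),
\]
so that $\langle X,v_n\rangle=\int\phi_n\,dy$. Constants may now depend on $\{v_n\}$.

\begin{lemma}\label{decay}
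For $0\le\gamma<1/2-2d$,
\[
\sup_{t\in\mathbb R}\sum_n\big(|s_n(t)|^2+|s_n'(t)|^2\big)(1+|n-t|)^{2\gamma}<\infty .
\]
\end{lemma}

\begin{proof}
Let $f=\sum c_ns_n$ be a finite sum. From $f=f*\psi$ and Lemma \ref{weighted} with $p=2$,
\[
|f(t)|^2+|f'(t)|^2\le C\|f\omega\|_2^2\le C\sum_n|c_n|^2(1+|n-t|)^{-2\gamma}.
\]
The assertion follows by duality.
\end{proof}

\begin{theorem}\label{process}
Suppose that $F$ has a density $\rho\in L^r[-\pi,\pi]$, where $1<r\le\infty$ and $4d<1-1/r$. Then for every $0<\beta<1-1/r-4d$,
\[
E|X(t)-X_N(t)|^2\le\frac{C\|\rho\|_r}{(N-|t|)^\beta},\qquad N\ge|t|+1,
\]
with $C$ independent of $X$, $t$ and $N$. Moreover, almost surely $X_N\to X$ uniformly on compact subsets of $\mathbb R$.
\end{theorem}

\begin{proof}
Put $1/q=1/2+1/(2r)$, $q'=q/(q-1)$ and $\gamma=(\beta+1/r)/2$. Then $\gamma<1/2-2d$. The map $c\mapsto\sum c_n\phi_n$ is bounded from $\ell^1$ to $L^\infty[-\pi,\pi]$ and from $\ell^2$ to $L^2[-\pi,\pi]$. By interpolation it is bounded from $\ell^q$ to $L^{q'}$. Since $2/q'+1/r=1$, H\"older's inequality gives
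\begin{equation}\label{lq}
E\Big|\sum c_n\langle X,v_n\rangle\Big|^2=\int_{-\pi}^\pi\Big|\sum c_n\phi_n\Big|^2\rho\,d\lambda\le C\|\rho\|_r\|c\|_{\ell^q}^2 .
\end{equation}
By Lemma \ref{decay} and H\"older's inequality,
\[
\Big(\sum_{|n|>N}|s_n(t)|^q\Big)^{2/q}\le C(N-|t|)^{1/r-2\gamma}=C(N-|t|)^{-\beta}.
\]
On the Fourier side, \eqref{ase} says that $e^{it\lambda}=\sum s_n(t)\phi_n(\lambda)$ in $L^2[-\pi,\pi]$. The coefficients are in $\ell^q$, so this identity also holds in $L^{q'}$, and hence in $L^2(F)$. The truncation bound now follows from \eqref{lq}.

Fix $b>0$, and let $\|\cdot\|$ be the Hilbert norm given by $\|f\|^2=\int_{-b}^b(|f|^2+|f'|^2)\,dt$. It controls the supremum norm on $[-b,b]$. For $2^k\le N<N'\le2^{k+1}$, \eqref{lq} gives
\[
E\|X_{N'}-X_N\|^2\le C\,2^{k/r}\sum_{N<|n|\le N'}\|s_n\|^2 .
\]
We use the bisection argument of Rademacher and Menshov. Each interval $(2^k,N]$ is a union of dyadic intervals, at most one from each of $k+1$ generations. By the Cauchy-Schwarz inequality and Lemma \ref{decay},
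\[
E\max_{2^k<N\le2^{k+1}}\|X_N-X_{2^k}\|^2\le C(k+1)^22^{k/r}\sum_{|n|>2^k}\|s_n\|^2\le C(k+1)^22^{-k\beta}.
\]
The square roots of these bounds are summable, so almost surely $X_N$ converges uniformly on $[-b,b]$. By the first part, the limit almost surely equals $X$ at all rational points. By continuity it equals $X$ on all of $[-b,b]$.
\end{proof}

When $d=0$, for instance in Corollary \ref{unimodal} with $t_n=n$, the ASE behaves like the WSK series whatever the spectral measure is.

\begin{theorem}\label{equi}
Let $d=0$, and let $F$ be any finite measure on $[-\pi,\pi]$. For $b>0$ and $N\ge2$,
\[
E\sup_{|t|\le b}\Big|X_N(t)-\sum_{|k|\le N}X(k)\sinc(t-k)\Big|^2\le C_b\,R_X(0)\Big(\frac{\log N}N\Big)^2 .
\]
Hence $X_N(t)\to X(t)$ in mean square, or almost surely, if and only if the symmetric partial sums of the WSK series do so. In particular, mean square convergence holds whenever $F$ has no atoms at $\pm\pi$.
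\end{theorem}

\begin{proof}
The matrix of $T$ in the WSK basis is $T_{nk}=\langle\sinc(\cdot-k),v_n\rangle$. For $|s|\le1$ and $k\ne n$,
\[
\sinc(n+s-k)=\frac{(-1)^{n-k}\sin\pi s}{\pi(n-k)}+O\big((n-k)^{-2}\big).
\]
Since $\im z_n=0$, it follows that $|T_{nk}|\le C(1+|n-k|)^{-2}$. By Jaffard's theorem \cite{Jaf}, if a matrix with this decay is invertible on $\ell^2(\mathbb Z)$, then its inverse has the same decay. Let $(S_{kn})$ be the inverse of $(T_{nk})$, so that $s_n=\sum_kS_{kn}\sinc(\cdot-k)$.

The $T_{nk}$ are the Fourier coefficients of the continuous function $\phi_n$, and they are summable. Thus $\phi_n(\lambda)=\sum_kT_{nk}e^{ik\lambda}$ uniformly on the closed interval $[-\pi,\pi]$. Therefore $\langle X,v_n\rangle=\sum_kT_{nk}X(k)$, and then $X(k)=\sum_nS_{kn}\langle X,v_n\rangle$, both series converging absolutely in the mean square norm. The difference to be estimated equals
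\[
\Big(\sum_{|n|\le N<|k|}-\sum_{|k|\le N<|n|}\Big)S_{kn}\langle X,v_n\rangle\sinc(t-k).
\]
In both sums $|k-n|\ge\big||k|-N\big|$, and $E|\langle X,v_n\rangle|^2\le R_X(0)$. By Minkowski's inequality, the mean square norm of the supremum over $|t|\le b$ is at most
\[
C_bR_X(0)^{1/2}\sum_k\frac1{(1+|k|)\big(1+\big||k|-N\big|\big)}\le C_bR_X(0)^{1/2}\frac{\log N}N .
\]
The squares of these bounds are summable, so the difference also tends to zero almost surely. The last assertion follows from the WSK theorem for processes \cite{Bal,Lloyd}.
\end{proof}

We close by showing that Theorem \ref{process} fails when $4d>1-1/r$. Let $0<d<1/4$, $t_n=n+d\sgn n$ and $v_n=\Delta_{t_n}$. Then
\[
s_n(t)=\frac{G(t)}{G'(t_n)(t-t_n)},\qquad G(z)=\frac z{\Gamma(1+d+z)\Gamma(1+d-z)},
\]
and $(-1)^nG'(t_{\pm n})=(n+d)(n-1)!/\Gamma(n+1+2d)\asymp n^{-2d}$ for $n\ge1$. Fix a real $t$ with $G(t)\ne0$. We have
\[
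\im\big(s_n(t)e^{it_n\lambda}+s_{-n}(t)e^{-it_n\lambda}\big)=\frac{2t_nG(t)\sin(t_n\lambda)}{G'(t_n)(t^2-t_n^2)} .
\]
Let $c>0$ be small and $N$ large. For $N<n\le2N$ and $\pi-c/N\le\lambda\le\pi$, these terms have a common sign and are of order $N^{2d-1}$. With $\rho(\lambda)=(\pi-|\lambda|)^{4d-1}$ we obtain
\[
\liminf_{N\to\infty}E|X_{2N}(t)-X_N(t)|^2>0,
\]
and $\rho\in L^r$ precisely when $4d>1-1/r$.

The same happens for bounded densities $\tilde v_n$ on $I_n$ that are concentrated within $\eta2^{-|n|}$ of $t_n$, if $\eta$ is small. Indeed, their dual functions $\tilde s_m$ are uniformly bounded by Theorem \ref{main}, and $|s_n'(x)|\le C|n|^{2d}/(1+|x-n|)$ for $n\ne0$. Hence
\[
s_n(t)-\tilde s_n(t)=\sum_m\big(\langle s_n,\tilde v_m\rangle-s_n(t_m)\big)\tilde s_m(t)=O(\eta|n|^{2d-1}),
\]
which preserves the lower bound. For $1/8<d<1/(\sqrt2\pi)$ this example has $R_X\in PW_\pi$ and meets the assumptions of \cite[Theorem 4.2]{FK}. That theorem therefore needs an additional hypothesis, such as the one in Theorem \ref{process}. It has not been used above.

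\begin{thebibliography}{99}

\bibitem{ABM} E. Abakumov, Yu. Belov, M. Mironov, On the Paley-Wiener constant for bounded spectra, arXiv:2612.02932.

\bibitem{Bal} A.V. Balakrishnan, A note on the sampling principle for continuous signals, IRE Trans. Inform. Theory 3 (1957) 143--146.

\bibitem{Bel} Yu.K. Belyaev, Analytic random processes, Theory Probab. Appl. 4 (1959) 402--409.

\bibitem{BM} H. Boche, U.J. M\"onich, Convergence behavior of non-equidistant sampling series, Signal Process. 90 (2010) 145--156.

\bibitem{dB} C. de Boor, The inverse of a totally positive bi-infinite band matrix, Trans. Amer. Math. Soc. 274 (1982) 45--58.

\bibitem{DS} R.J. Duffin, A.C. Schaeffer, Some inequalities concerning functions of exponential type, Bull. Amer. Math. Soc. 43 (1937) 554--556.

\bibitem{FK} G. Fa\"y, S. Kang, Average sampling of band-limited stochastic processes, arXiv:1211.6572.

\bibitem{Gap} V.F. Gaposhkin, A theorem on the convergence almost everywhere of a sequence of measurable functions, and its applications to sequences of stochastic integrals, Math. USSR-Sb. 33 (1977) 1--17.

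\bibitem{Gro} K. Gr\"ochenig, Reconstruction algorithms in irregular sampling, Math. Comp. 59 (1992) 181--194.

\bibitem{Hor} L. H\"ormander, Some inequalities for functions of exponential type, Math. Scand. 3 (1955) 21--27.

\bibitem{Houdre} C. Houdr\'e, Reconstruction of band limited processes from irregular samples, Ann. Probab. 23 (1995) 674--696.

\bibitem{HNP} S.V. Hru\v s\v c\"ev, N.K. Nikol'skii, B.S. Pavlov, Unconditional bases of exponentials and of reproducing kernels, in: Lecture Notes in Math. 864, Springer, 1981, pp. 214--335.

\bibitem{HS} H. Huo, W. Sun, Average sampling theorem (in Chinese), Sci. Sin. Math. 45 (2015) 1403--1422.

\bibitem{Jaf} S. Jaffard, Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 7 (1990) 461--476.

\bibitem{Kadec} M.I. Kadec, The exact value of the Paley-Wiener constant, Dokl. Akad. Nauk SSSR 155 (1964) 1253--1254.

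\bibitem{KM} I. Krishtal, B. Miller, Kadec-type theorems for sampled group orbits, arXiv:2407.15827.

\bibitem{Levin} B.Ya. Levin, Lectures on Entire Functions, Amer. Math. Soc., 1996.

\bibitem{Lloyd} S.P. Lloyd, A sampling theorem for stationary (wide sense) stochastic processes, Trans. Amer. Math. Soc. 92 (1959) 1--12.

\bibitem{LS} Yu.I. Lyubarskii, K. Seip, Complete interpolating sequences for Paley-Wiener spaces and Muckenhoupt's $(A_p)$ condition, Rev. Mat. Iberoamericana 13 (1997) 361--376.

\bibitem{Pich} S.K. Pichorides, On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov, Studia Math. 44 (1972) 165--179.

\bibitem{SZ1} W. Sun, X. Zhou, Reconstruction of band-limited functions from local averages, Constr. Approx. 18 (2002) 205--222.

\bibitem{SZ2} W. Sun, X. Zhou, Reconstruction of band-limited signals from local averages, IEEE Trans. Inform. Theory 48 (2002) 2955--2963.

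\bibitem{Young} R.M. Young, An Introduction to Nonharmonic Fourier Series, revised ed., Academic Press, 2001.

\end{thebibliography}

\end{document}
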